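# The lowest volatility of batch minority games with arbitrary strategy numbers at small α

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strategy frequencies of batch minority games (MG) with $S$ strategies per agent are known in the ergodic regime, but the volatility has been related to them only through approximations. Here we prove bounds linking the two, and use them to find how quiet the market can be made by a choice of initial valuations. We take fake histories and random binary strategies, fix $S\ge2$, and let $\alpha=p/N$ be small. The lowest attainable stationary mean square bid is then $\sigma^2=S^{-1/\alpha}\exp[O(\ln^3(1/\alpha))]$. To leading exponential order this is the square root of what a central planner could achieve. The lower bound holds for all initial valuations and all levels of additive decision noise. The matching example is noise-free and uses bounded initial valuations, chosen with knowledge of the strategies. For uniformly random initial valuations without noise we prove instead that $\sigma^2$ is at least of order $\alpha$, however strong the bias. Of the two volatility formulae of Shayeghi and Coolen, continued to small $\alpha$, one is always correct up to a quasi-polynomial factor, while the other can fail by an exponential one.

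## 1. Introduction

In the minority game [1] the agents' collective loss is measured by the volatility $\sigma^2$. Below the phase transition point $\alpha_c(S)$ it depends on the initial strategy valuations, and strongly biased valuations are known to reduce it [2, 3]. For $S=2$, Heimel and Coolen [2] found by generating functional analysis a low volatility solution with $\sigma^2=O(\alpha)$ as $\alpha\to0$. This is the lowest scaling we know of for the standard batch MG, and we know of no proof that it cannot be beaten. Minima of $\sigma^2$ over strategy assignments have been studied with replicas [4]. They are Nash equilibria, however, and the standard dynamics does not in general keep agents in them.

Shayeghi and Coolen [5] calculated, for arbitrary $S$, the frequencies with which strategies are played in the ergodic regime; see also [6]. They then gave two approximations for the volatility:

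$$
\sigma_A^2=H+1-c,\qquad 
\sigma_B^2=\frac{\sum_\ell\phi_\ell/\ell}{(1+\tilde\eta\chi)^2}+1-\sum_\ell\phi_\ell/\ell . \tag{1}
$$

Here $H$ is the predictability, $c$ the persistent correlation, $\chi$ the susceptibility, $\tilde\eta$ the learning rate, and $\phi_\ell$ the fraction of agents who play $\ell$ strategies. In their simulations $\sigma_B$ was the more accurate.

The two formulae treat a rarely played strategy quite differently. It hardly affects $\sigma_A$, whereas $\sigma_B$ counts it in full. This raises two questions. How close can the frequency vectors come to the corners of the simplex, and which formula does the volatility follow when they do? In this paper we answer both for small $\alpha$, and thereby determine the lowest volatility of the game to leading exponential order. All proofs concern the $N$-agent process itself.

We begin with definitions and a statement of the results. After collecting some tools, we bound the volatility in terms of the frequencies, and then bound the frequencies. Next we construct initial conditions that nearly attain these bounds, and show that random initial conditions are far from doing so. Two longer arguments are given in appendices.

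## 2. Definitions

There are $N$ agents and $p=\alpha N$ values of the external information. Agent $i$ has strategies $R^{ia}\in\{-1,1\}^p$, $a=1,\dots,S$, with independent unbiased entries. They form the columns of a $p\times NS$ matrix $R$.

Let $\mathcal P$ be the set of $f\in[0,1]^{NS}$ with $\sum_af_{ia}=1$ for all $i$. A *profile* is a corner $n_{ia}=\delta_{a,a_i}$ of $\mathcal P$, and $d(n,n')$ is the fraction of agents on which two profiles differ. Profile $n$ produces the overall bids $A=Rn/\sqrt N$. Their mean square is $E(n)$, where

$$
E(x)=\frac{|Rx|^2}{pN}
$$

and $|\cdot|$ is the Euclidean norm. The best a central planner could achieve is $E_{\min}=\min_nE(n)$.

The batch MG with additive decision noise is the process

$$
v(t+1)=v(t)-\frac{\tilde\eta}{N}R^\dagger Rn(t),\qquad 
a_i(t)=\operatorname{argmax}_a\,[v_{ia}(t)+Tz_{ia}(t)] . \tag{2}
$$

Here $\tilde\eta>0$ and $T\ge0$. The $z_{ia}(t)$ are independent and identically distributed, with zero average and unit variance. Ties go to the smallest index.

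We write $\langle\dots\rangle$ for the average over $0\le t<\tau$ and over the decision noise, and put

$$
f=\langle n\rangle,\qquad \sigma^2=\langle E(n)\rangle,\qquad H=E(f),\qquad c=|f|^2/N .
$$

Stationary values refer to $\tau\to\infty$. If $n,n'$ are independent samples from $\langle\dots\rangle$, then

$$
\sigma^2-H=\tfrac12\langle E(n-n')\rangle,\qquad 1-c=\langle d(n,n')\rangle . \tag{3}
$$

Our $\sigma^2$ is the full mean square bid, as in [3]. In [5] the instantaneous average of the bids over $\mu$ is subtracted, and is then found to vanish. For general initial conditions it need not vanish, and our lower bounds refer to the unsubtracted quantity.

Throughout, $S\ge2$ is fixed and $0<\alpha\le\alpha_0$, with $\alpha_0=\alpha_0(S)$ sufficiently small. The letter $C$ denotes positive constants that depend only on $S$. A property is *typical* if its probability tends to one as $N\to\infty$ at fixed $\alpha$.

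## 3. Low volatility states: statement of results

The first result says that $\sigma_A$ cannot be very wrong.

**Theorem 1.** *For typical strategies, simultaneously for all $v(0)$, $\tilde\eta$, $T$ and $\tau$,*

$$
e^{-C\ln^3(1/\alpha)}\,(1-c)\ \le\ \sigma^2-H\ \le\ \frac{3S}{\alpha}\,(1-c).
$$

The second is our main result.

**Theorem 2.** *For typical strategies the following hold.*

*(a) For all $v(0)$, $\tilde\eta$ and $T$, and all sufficiently large $\tau$,*

$$
\sigma^2\ \ge\ e^{-C\ln^3(1/\alpha)}\,S^{-1/\alpha}.
$$

*The required $\tau$ depends only on $S,\alpha,\tilde\eta,T$ and a bound on $\max_{ia}|v_{ia}(0)|$.*

*(b) Let $n^\star$ be a profile with $E(n^\star)=E_{\min}$, let $T=0$, and let $B\ge12S\tilde\eta$. Suppose that each agent initially values his strategy in $n^\star$ above each of his others by an amount in $[B,2B]$. Then for every $\tau$,*

$$
\sigma^2\ \le\ C\alpha^{-1}S^{-1/\alpha}.
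$$

*(c) The planner's optimum obeys $\frac1{36}S^{-2/\alpha}\le E_{\min}\le C\alpha^{-1}S^{-2/\alpha}$.*

The lowest stationary volatility is therefore $S^{-(1+o(1))/\alpha}=E_{\min}^{1/2+o(1)}$ as $\alpha\to0$. For bounded initial valuations this holds in either order of the limits $N\to\infty$ and $\tau\to\infty$.

The third result concerns the initial conditions used in the simulations of [5].

**Theorem 3.** *Let $T=0$. Let the $v_{ia}(0)$ be uniform on $[-B,B]$, with any $B>0$, and independent of each other and of the strategies. Then typically $E(n(t))\ge\alpha/C$ for all $t\ge0$.*

For such initial conditions the scaling found in [2] thus cannot be improved, even in a single round.

## 4. Properties of the strategies and of the valuation dynamics

We use four facts about $R$.

**Norms.** The largest singular value of $R$ is typically $(\sqrt S+\sqrt\alpha+o(1))\sqrt N$ [7]. Hence

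$$
|Rx|^2\le3SN|x|^2,\qquad E(n-n')\le\frac{6S}{\alpha}\,d(n,n'). \tag{4}
$$

By Hoeffding's inequality, all inner products of distinct columns are typically at most $p^{2/3}$ in modulus.

**Small bids are unlikely.** For fixed $x\in[-1,1]^{NS}$, $z\in\mathbb R^p$ and $\delta\ge1/|x|$,

$$
\operatorname{Prob}\big[\,|Rx+z|\le\delta|x|\sqrt p\,\big]\le(5\delta)^p. \tag{5}
$$

Indeed, the average of $\exp[-(Rx+z)_\mu^2/2\delta^2|x|^2]$ would be at most $\delta$ for Gaussian entries. By the Berry–Esseen theorem it is at most $\delta+2/|x|\le3\delta$ for binary ones. The rows are independent, so Markov's inequality gives the bound $(3\sqrt e\,\delta)^p$.

**Uniform sampling.** Let $\nu$ be the law of $\frac12(R^{ia}-R^{ib})$ for $a\ne b$. Its components are independent, and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. Let $\nu_m$ be the empirical law of $m\ge p$ independent samples.

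The relative Vapnik–Chervonenkis inequality [8, Theorem 5.1] concerns a class of sets that cuts at most $\Pi$ subsets out of any $2m$ points. It bounds by $4\Pi e^{-m\varepsilon^2/4}$ the probability that some set in the class violates the inequality in (6) below. For half-spaces, slabs and linear subspaces we have $\Pi\le(2em/p)^{3p}$. So typically every such set $Q$ obeys

$$
\nu_m(Q)\le\nu(Q)+\varepsilon\sqrt{\nu_m(Q)},\qquad \varepsilon^2=16\,\frac pm\ln\frac{2em}{p}. \tag{6}
$$

**Small bids can be cancelled.** For a unit vector $u$ and $x\sim\nu$, the variable $x\cdot u$ has second moment $\frac12$ and fourth moment at most $\frac34$. The Paley–Zygmund inequality gives

$$
\nu\big(|x\cdot u|>\tfrac14\big)\ge\tfrac14 . \tag{7}
$$

By (6), for every unit $u$ at least $N/5$ agents have $\frac12|(R^{i1}-R^{i2})\cdot u|>\frac14$. Typically also $\frac12|\sum_i(R^{i1}+R^{i2})|\le\sqrt\alpha N$. The support function of the convex set $R\mathcal P$ therefore obeys

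$$
\sum_i\max_aR^{ia}\cdot u\ \ge\ N/20-\sqrt\alpha N\ \ge\ N/40 .
$$

It follows that

$$
R\mathcal P\supseteq\{z\in\mathbb R^p:\ |z|\le N/40\}. \tag{8}
$$

We turn to the dynamics. Equation (2) gives

$$
v(t)=v(0)+R^\dagger y(t),\qquad y(t)=-\frac{\tilde\eta}N\sum_{s<t}Rn(s). \tag{9}
$$

For $T=0$ this is a subgradient descent in $y$ with constant step size. The following is the standard estimate for such methods (see e.g. [9]), with the noise included.

**Lemma 1.** *For every $g\in\mathcal P$ with $Rg=0$,*

$$
\tau H+\frac{2}{\tilde\eta p}\,v(0)\cdot(g-f)\ \le\ \sigma^2+\frac{2T\sqrt S}{\tilde\eta\alpha}.
$$

*Proof.* From (9) and $Rg=0$,

$$
|y(t+1)|^2-|y(t)|^2=\tilde\eta^2\alpha E(n(t))-\frac{2\tilde\eta}N\,[v(t)-v(0)]\cdot[n(t)-g].
$$

The decision rule gives $[v(t)+Tz(t)]\cdot[n(t)-g]\ge0$. The noise average of $z(t)\cdot[n(t)-g]$ is at most $N\sqrt S$. Now sum over $t<\tau$ and average over the noise. By Jensen's inequality, the average of $|y(\tau)|^2$ is at least $\tilde\eta^2\alpha\tau^2H$. Division by $\tilde\eta^2\alpha\tau$ gives the claim. ∎

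## 5. The volatility in terms of the strategy frequencies

By (3), a market could be quiet despite frequent switching if the agents moved between distant profiles with almost equal bids. Such pairs of profiles exist in abundance. We show that one run of the game cannot visit both members of such a pair.

Call two profiles $n,n'$ *ordered* if there is a $u\in\mathbb R^p$ with

$$
(R^{ia_i}-R^{ia_i'})\cdot u>0\qquad\text{whenever }a_i\ne a_i' .
$$

The noise-free choices at the valuations $v(0)+R^\dagger y$ and $v(0)+R^\dagger y'$ are always ordered, with $u=y-y'$. To see this, add the two inequalities that express agent $i$'s preferences. The initial valuations cancel, and the tie-breaking rule makes at least one inequality strict.

**Lemma 2.** *Typically all ordered pairs obey $E(n-n')\ge\kappa\,d(n,n')$, with $\kappa=e^{-C\ln^3(1/\alpha)}$.*

The proof is in Appendix A.

*Proof of Theorem 1.* The upper bound follows from (3) and (4). For $T=0$ the lower bound follows from (3) and Lemma 2.

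For $T>0$, put $V=\sigma^2-H$, and let $\hat n(t)$ be the noise-free choice at the valuations $v(t)$. Given $v(t)$, the agents choose independently. Let $P_i$ be the probability that agent $i$ follows $\hat n(t)$. If another strategy wins, then exchanging its noise variable with that of the noise-free choice makes the latter win. Hence $P_i\ge1/S$.

Since $|R^{ia}-R^{ib}|^2\ge p$ for $a\ne b$, the conditional variance of the vector $Rn(t)$ is at least $p\sum_iP_i(1-P_i)$. The total variance is $pNV$, so

$$
\langle d(n,\hat n)\rangle\le SV .
$$

The triangle inequality with (3) and (4) now gives $\langle E(\hat n-\hat n')\rangle\le CV/\alpha$. The pair $\hat n,\hat n'$ is ordered, so Lemma 2 yields

$$
1-c\ \le\ 2\langle d(n,\hat n)\rangle+\langle d(\hat n,\hat n')\rangle\ \le\ \Big(2S+\frac{C}{\alpha\kappa}\Big)V .\qquad∎
$$

## 6. Stationary states: limits on the strategy frequencies

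Next we show that agents in an unpredictable market cannot be too close to frozen.

**Lemma 3.** *Put $\lambda=\frac1{70}\alpha^{3/2}S^{-1-1/\alpha}$. Typically every $f\in\mathcal P$ obeys $1-|f|^2/N+\sqrt{E(f)}>\lambda$.*

*Proof.* Suppose $f$ violates the inequality, and let $n$ select each agent's most frequent strategy $a_i$. Since $\sum_af_{ia}^2\le f_{ia_i}$, the other strategies have total weight at most $\lambda N$.

We discretize $f-n$ by Maurey's sampling argument [10]. Let $1_{ia}$ be the unit vectors of $\mathbb R^{NS}$. Let $X$ equal $1_{ia}-1_{ia_i}$ with probability $f_{ia}/\lambda N$ for each $i$ and $a\ne a_i$, and let it be zero otherwise. With $p$ independent copies of $X$, form

$$
x=\frac{\lambda N}{p}\sum_{j=1}^pX_j .
$$

The average of $x$ is $f-n$. Because $|RX|^2\le4p$, the average of $|R(n+x-f)|^2$ is at most $4\lambda^2N^2$. Also $|Rf|\le\lambda N$. Some realization of $x$ therefore has

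$$
|R(n+x)|\le3\lambda N. \tag{10}
$$

The pair $(n,x)$ belongs to a list of at most $S^N(eS/\alpha)^p$ candidates, and this list does not depend on $R$. For each candidate, $x$ involves at most $p\le N/2$ agents. Condition on their strategies and apply (5) to the others, with $\delta=5\lambda/\sqrt\alpha$. The probability that any candidate obeys (10) is at most

$$
\Big(S^{1/\alpha}\,\frac{eS}{\alpha}\,\frac{25\lambda}{\sqrt\alpha}\Big)^p=\Big(\frac{25e}{70}\Big)^p\to0.\qquad∎
$$

*Proof of Theorem 2(a).* We may assume $\sigma^2\le1$. By (8) there is a $g\in\mathcal P$ with $Rg=0$. If all $|v_{ia}(0)|\le B$, Lemma 1 gives

$$
\tau H\le1+\frac{4B+2T\sqrt S}{\tilde\eta\alpha}.
$$

So $\sqrt H\le\lambda/2$ for large $\tau$. Lemma 3 then gives $1-c\ge\lambda/2$, and Theorem 1 completes the proof. ∎

The *number* of strategies in use is much more constrained than their weight. The next lemma is a rigorous version of the counting of equations and unknowns in [3]. Let $\ell_i$ be the number of nonzero frequencies of agent $i$.

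**Lemma 4.** *Fix $\gamma<\alpha$. Typically every $f\in\mathcal P$ with $Rf=0$ has $\sum_i(\ell_i-1)>\gamma N$.*

*Proof.* Suppose $f$ is a counterexample. Round its entries to multiples of $1/M$, keeping the normalization and not enlarging the supports. The result $f'$ is one of at most $2^{SN}(M+1)^{\gamma N}$ vectors. It has $|f'|^2\ge N/S$, and $|Rf'|\le CN/M$ by (4).

By (5), such a vector exists with probability at most $2^{SN}(M+1)^{\gamma N}(C/M\sqrt\alpha)^{\alpha N}$. This tends to zero if $M$ is a sufficiently large constant. ∎

Since $1-1/\ell\ge(\ell-1)/S$, every state with $H=0$ has

$$
\sigma_B^2\ge\alpha/S-o(1)\qquad(N\to\infty), \tag{11}
$$

whatever value is given to $\chi$.

## 7. Construction of states with exponentially small volatility

*Proof of Theorem 2(c).* For the lower bound, apply (5) with $\delta=\frac16S^{-1/\alpha}$ to each of the $S^N$ profiles. The upper bound is proved in Appendix B. ∎

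*Proof of Theorem 2(b).* Put $\rho=40|Rn^\star|/N=40\sqrt{\alpha E_{\min}}$. By part (c), $0<\rho\le CS^{-1/\alpha}<1$. By (8) there is a $g'\in\mathcal P$ with $Rg'=-(1-\rho)Rn^\star/\rho$. Then

$$
g=(1-\rho)n^\star+\rho g'
$$

lies in $\mathcal P$ and has $Rg=0$. It puts total weight at most $\rho N$ on strategies outside $n^\star$.

The actual frequencies $f$ put weight $DN$ on those strategies, where $D=\langle d(n,n^\star)\rangle$. Our assumption on the initial valuations gives $v(0)\cdot(g-f)\ge BN(D-2\rho)$. Lemma 1 with $T=0$ therefore yields

$$
D\le2\rho+\frac{\tilde\eta\alpha}{2B}\,\sigma^2 .
$$

Using (4),

$$
\sigma^2\le2E_{\min}+\frac{12S}\alpha D\le2E_{\min}+\frac{24S\rho}{\alpha}+\frac{6S\tilde\eta}{B}\,\sigma^2 .
$$

The last coefficient is at most $\frac12$. Hence $\sigma^2\le4E_{\min}+48S\rho/\alpha\le C\alpha^{-1}S^{-1/\alpha}$. ∎

This shows where the square root comes from. The planner's profile leaves bids of size $\sqrt{E_{\min}}$, which accumulate in the valuations until agents deviate to cancel them. The rate of deviation needed is linear in the residual bids, and the volatility is linear in that rate.

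In these states $H\to0$ as $\tau\to\infty$, by Lemma 1. So (11) applies to every limit of the frequencies, and $\sigma_B^2$ exceeds the true volatility by a factor of at least $\alpha^2S^{1/\alpha}/C$.

## 8. Application to MGs with random initial valuations

We now prove Theorem 3. Put $b=v(0)/B$, which has independent entries uniform on $[-1,1]$. Define the *cell* of a profile $n$ as the closed polyhedron of those $y$ at which $n$ attains the maximum in

$$
h(y)=\max_n\,(b+R^\dagger y)\cdot n .
$$

By (9), every profile that is ever played has a nonempty cell. We show that typically no such profile has $E(n)\le\epsilon^2$, where $\epsilon$ is a small constant times $\sqrt\alpha$.

Let $n^0$ be the choice at $y=0$. The *gap* of agent $i$ is the difference between his two largest $b_{ia}$. It exceeds $s\in[0,2]$ with probability $(1-s/2)^S$. The argument has three stages.

**Quiet cells lie near the origin.** Put $r=1200\sqrt\alpha$. Typically $|Rn^0|\le2\sqrt{pN}$, and at least $rN/10$ agents have a gap below $r/4$.

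Condition on $b$, and apply (6) and (7) to these agents, using half the difference between the second best and best strategy of each. Their number divided by $p$ is large when $\alpha$ is small, so $\varepsilon\le1/40$ in (6). For every $y$ with $|y|=r$, at least a tenth of them therefore see their second best strategy gain more than $r/2$ on their best. Hence

$$
h(y)-h(0)\ \ge\ y\cdot Rn^0+\frac r4\,\frac{rN}{100}\ \ge\ |y|\sqrt{pN}.
$$

By convexity, $h(y)-h(0)\ge|y|\sqrt{pN}$ for all $|y|\ge r$. On the cell of $n$ we have $h(y)-h(0)\le y\cdot Rn$. So if $E(n)<1$, the cell of $n$ lies within the ball $|y|<r$.

**There are few vertices near the origin.** A nonempty bounded cell has a vertex $y^\star$. It solves $p$ linearly independent equations

$$
b_{ia}-b_{ia_i}=(R^{ia_i}-R^{ia})\cdot y^\star,\qquad a\ne a_i. \tag{12}
$$

There are at most $(eS^2/\alpha)^p$ lists of $p$ triples $(i,a_i,a)$, with one $a_i$ for each listed agent. Fix a list, and condition on the strategies and the values $b_{ia_i}$ of the listed agents.

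The $p$ variables $b_{ia}$ in (12) have joint density at most $2^{-p}$. The determinant of (12) is at most $(2\sqrt p)^p$ in modulus, and the ball of radius $r$ has volume at most $(2\pi er^2/p)^{p/2}$. So the probability that (12) is nonsingular with $|y^\star|\le r$ is at most $(5r)^p$.

**A given vertex is unlikely to be quiet.** Typically at least $N/3$ agents have a gap above $1/S$, and we restrict ourselves to such $b$. Condition on $b$ and on the strategies of the listed agents. This fixes $y^\star$, which we take to obey $|y^\star|\le r$. Almost surely every unlisted agent has a unique best strategy at $y^\star$, so the list determines the profile $n$.

Let $J$ be the set of unlisted agents with gap above $1/S$, so that $|J|\ge N/4$. These agents deviate from $n^0$ independently. By Chebyshev's inequality, each does so with probability at most $q=2S^3r^2\le C\alpha$.

Sum over the set $X\subseteq J$ of those who deviate. If $|X|\le N/8$, condition on all strategies of agents outside $J\setminus X$, and apply (5) to the strategies that $n^0$ selects in $J\setminus X$. This gives

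$$
\operatorname{Prob}[E(n)\le\epsilon^2]\le(1+q)^N(15\epsilon)^p+2^Nq^{N/8}\le(C\epsilon)^p+(C\alpha)^{N/8}.
$$

Together, the three stages bound the probability of a quiet nonempty cell by

$$
o(1)+(C/\sqrt\alpha)^p\big[(C\epsilon)^p+(C\alpha)^{N/8}\big].
$$

This tends to zero when $\alpha$ and $\epsilon/\sqrt\alpha$ are small enough. ∎

## 9. Discussion

At small $\alpha$ we have found three widely separated scales of volatility. Noise-free agents with uniformly random initial valuations cannot get below order $\alpha$. The same agents, suitably initialized, reach $S^{-1/\alpha}$ to leading exponential order, and no initialization or additive noise takes them further. A planner reaches $S^{-2/\alpha}$. In the last two cases the number of strategies enters the leading exponent only through $\alpha^{-1}\ln S$.

The formulae (1) were proposed for the ergodic regime, and our results do not question their accuracy there. They show which of the two survives continuation to arbitrary states at small $\alpha$. What controls the volatility is how often agents leave their preferred strategy, and the number of strategies they use can be a very poor guide to this.

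Several points remain open. Our two bounds on the lowest volatility differ by a factor $\exp[O(\ln^3(1/\alpha))]$, and we have not optimized $\alpha_0(S)$. We prove that a profile as quiet as in Theorem 2(c) exists, but give no efficient way to find it. Theorem 3 is a lower bound only, and the evidence that its order is attained comes from [2]. Finally, our arguments use the batch structure, so on-line games would need a separate analysis.

## Appendix A. Separation of ordered profiles

Here we prove Lemma 2. Let $\varepsilon^2=16\alpha\ln(2e/\alpha)$, as in (6) with $m=N$, and put $\varphi=16S^2\varepsilon^2$.

### A.1. Nearby profiles

There are at most $(eS^2/\varphi)^{\varphi N}\le\exp[Cp\ln^2(1/\alpha)]$ differences $x=n-n'$ with $d(n,n')\le\varphi$. Take $\delta=\exp[-C'\ln^2(1/\alpha)]$ with $C'$ large.

By (5), typically all these differences with $|x|\ge1/\delta$ have $|Rx|^2\ge\delta^2p|x|^2$. The remaining ones have a bounded number of nonzero entries, and near-orthogonality of the columns gives $|Rx|^2\ge\frac12p|x|^2$. Since $|x|^2=2Nd(n,n')$, this proves the lemma for $d\le\varphi$.

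### A.2. A rounding lemma

For distant profiles we use the dimension reduction scheme that Goldberg [11] and De, Diakonikolas, Feldman and Servedio [12] developed for the Chow parameters of Boolean threshold functions. Their results concern the full hypercube. We need a version for a sample of only $p/\alpha$ points, and prove it in full.

**Lemma 5.** *Let $h\in\mathbb R^p$ have at most $L$ nonzero components, and let $Q=\{x\in\{0,\pm1\}^p:|h\cdot x|\le\beta\}$. If $\nu(Q)>2^{-k}$, there is an $h'$ orthogonal to all of $Q$ with $|h-h'|\le(6kL)^{k+1}\beta$.*

*Proof.* Discard the coordinates outside the support of $h$. Let $J$ be a maximal set of coordinates that supports no nonzero difference of two points of $Q$. A point of $Q$ is then determined by its components outside $J$. So $\nu(Q)\le2^{-|J|}$, and $|J|<k$.

By maximality, for each $j\notin J$ some difference is supported on $J\cup\{j\}$ and is nonzero at $j$. Multiplying it by $\pm1$ or $\pm2$ gives an integer vector $z^j$ with $z^j_j=2$, entries bounded by $4$, and $|h\cdot z^j|\le4\beta$.

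For $x\in Q$ put $\tilde x=2x-\sum_{j\notin J}x_jz^j$. This is an integer vector supported on $J$, with entries bounded by $6L$, and $|h\cdot\tilde x|\le6L\beta$.

Take a maximal independent set of the $\tilde x$ as the rows of a matrix. Its Gram determinant is at least $1$ and its norm is at most $6kL$. Its least singular value is therefore at least $(6kL)^{1-k}$. Let $h'_J$ be the projection of $h_J$ onto the orthogonal complement of all the $\tilde x$. Then $|h_J-h'_J|\le(6kL)^k\beta$.

Define the other components of $h'$ by $h'\cdot z^j=0$. Then $h'$ is orthogonal to $Q$, and $|h_j-h'_j|\le2\beta+2\sqrt k\,|h_J-h'_J|$. Summing squares gives the claim. ∎

### A.3. Distant profiles

Let $n,n'$ be ordered, and let them differ on a set $F$ of at least $\varphi N$ agents. Put $x_i=\frac12(R^{ia_i}-R^{ia'_i})$, so that $x_i\cdot u>0$ for all $i\in F$.

We assume (6) for each of the pairs $(a,b)$. It has the following consequence.

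$(\ast)$ *A slab or subspace $Q$ that contains $x_i$ for at least $\varphi N/4$ agents has $\nu(Q)\ge\alpha$.*

Indeed, some pair $(a,b)$ then has $\nu_N(Q)\ge4\varepsilon^2$, so that $\nu(Q)\ge2\varepsilon^2$. From (4) we also have, for any $F'\subseteq F$ and $w\in\mathbb R^p$,

$$
\sum_{i\in F'}|x_i\cdot w|\le\sqrt{3SN|F'|}\;|w|. \tag{A.1}
$$

Finally, Esseen's concentration inequality for sums of independent variables [13] gives an absolute constant $C_0$ such that, for all $u\ne0$ and $\beta>0$,

$$
\nu(|x\cdot u|\le\beta)\le C_0\beta\Big[\sum_\mu\min(u_\mu^2,\beta^2)\Big]^{-1/2}. \tag{A.2}
$$

Let $k$ be the least integer with $2^{-k}<\alpha$, and put

$$
L=\lceil C_0^2/\alpha^2\rceil,\qquad\beta_0=\tfrac12(6kL)^{-k-1},\qquad M=\frac1{\alpha^4\beta_0},\qquad\delta_j=\alpha^5M^{j-k}.
$$

We show that $|\sum_{i\in F}x_i|>\delta_0N$. This gives $E(n-n')\ge\delta_0^2\ge\exp[-C\ln^3(1/\alpha)]$, as required.

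Suppose instead that $|\sum_{i\in F}x_i|\le\delta_0N$. We claim that for each $j\le k$ there is a $j$-dimensional subspace $W$ to which all but at most $\delta_jN$ of the $x_i$ are orthogonal. For $j=k$ this is a contradiction. On the one hand, $(\ast)$ gives $\nu(W^\perp)\ge\alpha$. On the other, $k$ components of a point of $W^\perp$ are determined by the rest, so $\nu(W^\perp)\le2^{-k}$.

The claim is trivial for $j=0$. Assume it for some $j<k$, and let $F'=\{i\in F:x_i\perp W\}$, so that $|F'|\ge\varphi N/2$. Replace $u$ by its normalized projection onto $W^\perp$, which preserves $x_i\cdot u>0$ on $F'$. Write $\sum_{i\in F'}x_i\cdot u=sN$.

*The vector $u$ is nearly sparse.* By Markov's inequality, at least $\varphi N/4$ agents in $F'$ have $0<x_i\cdot u\le\beta$, where $\beta=4s/\varphi$. By $(\ast)$ and (A.2), $\sum_\mu\min(u_\mu^2,\beta^2)\le L\beta^2$. Write $u=h+w$, where $h$ collects the components with $|u_\mu|>\beta$. Then $h$ has at most $L$ nonzero components, and $|w|\le\sqrt L\beta\le Cs/\alpha^2$.

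*The number $s$ is small.* Subtract the agents in $F\setminus F'$ from the sum over $F$. Using $|x_i\cdot h|\le\sqrt L$ and (A.1),

$$
s\le\delta_0+\sqrt L\,\delta_j+C\sqrt{\delta_j}\;s/\alpha^2 .
$$

Since $\delta_j\le\alpha^5$, the last term is at most $s/2$. Hence $s\le C\delta_j/\alpha$ and $|w|\le C\delta_j/\alpha^3<\frac12$. A second use of (A.1) gives

$$
\sum_{i\in F'}|x_i\cdot h|\le C\delta_jN/\alpha^3 .
$$

*The subspace can be enlarged.* At most $C\delta_jN/\alpha^3\beta_0\le(M-1)\delta_jN$ agents in $F'$ have $|x_i\cdot h|>\beta_0$. So all but at most $\delta_{j+1}N$ of the $x_i$ lie both in $W^\perp$ and in the slab $|x\cdot h|\le\beta_0$. By $(\ast)$ and Lemma 5, they are all orthogonal to some $h'$ with $|h'-h|\le\frac12$.

Now $|h'-u|<1$, and $u$ is a unit vector orthogonal to $W$. Hence $h'\notin W$, and the span of $W$ and $h'$ proves the claim for $j+1$. ∎

## Appendix B. The planner's optimum

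Here we prove that typically $E_{\min}\le C\alpha^{-1}S^{-2/\alpha}$.

We may replace $R$ by a matrix $G$ of independent standard Gaussian entries. This follows from Han and Shen [14, Theorem 2.3], applied with the square loss. For the minimum of $E$ over any deterministic subset of $[-1,1]^{NS}$, any $z$, and any fixed $\zeta>0$, their theorem gives

$$
\operatorname{Prob}_R[\min E>z+3\zeta]\le\operatorname{Prob}_G[\min E>z+\zeta]+o(1).
$$

For signed sums of random vectors, bounds of this kind follow from the second moment method [15, 16]. In the MG the average over all profiles produces nonzero bids, and this spoils the second moment. We first treat a centred problem. We then remove the offset one row at a time, in the spirit of Bolthausen's conditioning scheme [17].

We identify $w\in\mathcal P$ with the product distribution on profiles that has average $w$. Below, all $|w_{ia}-1/S|\le2\sqrt\alpha$, and $\Omega$ is a set of profiles with $w(\Omega)\to1$. Both $w$ and $\Omega$ are deterministic. The number $p$ of rows need only obey $p/N\to\alpha$. Put

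$$
\epsilon=C_1S^{-1/\alpha},\qquad\epsilon_1=2\epsilon\sqrt{\ln(1+\epsilon^{-2})}\le C\alpha^{-1/2}S^{-1/\alpha},
$$

where $C_1=C_1(S)$ is large.

### B.1. The centred problem

**Lemma 6.** *Typically $\min_{n\in\Omega}|G(n-w)|\le\epsilon_1\sqrt{pN}$.*

*Proof.* We have $\sum_nw(n)^2\le(1/S+4S\alpha)^N\le S^{-N}e^{Cp}$. By Markov's inequality we may shrink $\Omega$ so that $w(n)\le NS^{-N}e^{Cp}$ on it, while keeping $w(\Omega)\to1$.

Every profile has $N/9\le|n-w|^2\le2N$. Put $x_n=(n-w)/|n-w|$ and

$$
Z=\sum_{n\in\Omega}w(n)\,e^{-|Gx_n|^2/2\epsilon^2}.
$$

Write $Z_0=(1+\epsilon^{-2})^{-p/2}$ and $q=x_n\cdot x_{n'}$, and denote averages over $G$ by a bar. Gaussian integration gives $\overline Z=w(\Omega)Z_0$ and

$$
\frac{\overline{Z^2}}{Z_0^2}=\sum_{n,n'\in\Omega}w(n)w(n')\Big[1-\frac{q^2}{(1+\epsilon^2)^2}\Big]^{-p/2}.
$$

*Terms with $q^2\le1-\alpha^2$.* Here the last factor is at most $\exp[2pq^2\ln(1/\alpha)]$. For independent $n,n'$ drawn from $w$, the product $(n-w)\cdot(n'-w)$ is a sum of $N$ independent centred terms bounded by $2$. Hoeffding's inequality gives $\operatorname{Prob}[|q|>t]\le2e^{-Nt^2/648}$. Since $\alpha\ln(1/\alpha)$ is small, these terms contribute $O(1)$.

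*Terms with $q^2>1-\alpha^2$.* For given $n$, the vector $x_{n'}$ lies within $\sqrt2\,\alpha$ of $x_n$ or of $-x_n$. Two profiles that differ on $m$ agents have vectors at squared distance at least $m/18N$. Any two profiles in the same ball therefore differ on at most $144\alpha^2N$ agents, so each ball holds at most $e^p$ profiles. The last factor is always at most $(2/\epsilon)^p$. These terms thus contribute at most $2N(CS^{-1/\alpha}/\epsilon)^p$, which tends to zero for large $C_1$.

By the Paley–Zygmund inequality, $Z\ge Z_0/4$ with probability bounded away from zero. In that event

$$
\min_{n\in\Omega}|Gx_n|^2\le\epsilon^2p\ln(1+\epsilon^{-2})+O(1).
$$

The quantity $\min_{n\in\Omega}|Gx_n|$ is a 1-Lipschitz function of $G$. By Gaussian concentration the same bound therefore holds typically, with $o(N)$ in place of $O(1)$. Multiplying by $|n-w|^2\le2N$ gives the claim. ∎

### B.2. Removing the offset

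For $\theta\in\{1,\frac12,\frac14,\dots\}$ consider the following statement.

$(P_\theta)$ *For all deterministic sequences $w,\Omega,z$ with $|w_{ia}-1/S|\le2\sqrt\alpha(1-\theta)$, $w(\Omega)\to1$ and $|z|\le\theta\sqrt N$, typically*

$$
\min_{n\in\Omega}|G(n-w+z)|\le(2\epsilon_1+o(1))\sqrt{pN}.
$$

The desired bound on $E_{\min}$ is $(P_1)$, with $w_{ia}=z_{ia}=1/S$ and $\Omega$ the set of all profiles. For $\theta\le\epsilon_1$, the statement follows from Lemma 6 and the triangle inequality. It remains to show that $(P_{\theta/2})$ implies $(P_\theta)$. The number of such steps does not depend on $N$.

We may assume $z\ne0$. Let $\hat z=z/|z|$, and let $P$ be the projection onto $\hat z^\perp$. Rotate $\mathbb R^p$ so that $G\hat z$ points along the first axis. Then, jointly for all $x$, we can represent

$$
|Gx|^2=(r\,\hat z\cdot x+\gamma\cdot Px)^2+|G'Px|^2. \tag{B.1}
$$

Here $r=|G\hat z|=\sqrt p+o(\sqrt N)$ typically. The vector $\gamma\in\mathbb R^{NS}$ and the $(p-1)\times NS$ matrix $G'$ are standard Gaussian, and $r,\gamma,G'$ are independent.

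We tilt $w$ so as to cancel the first term. Put

$$
\xi_i=\operatorname{sgn}(\gamma_{i1}-\gamma_{i2})\,(1,-1,0,\dots,0),\qquad s=\frac{\sqrt{\pi p}\,|z|}{2N},\qquad z'=-s\xi,\qquad w'=w+z' .
$$

For large $N$ we have $s\le\sqrt\alpha\,\theta$, so $w'$ and $z'$ obey the bounds required in $(P_{\theta/2})$. Also $n-w=n-w'+z'$. Since $\gamma\cdot\xi=(2/\sqrt\pi+o(1))N$, typically

$$
r|z|+\gamma\cdot z'=o(N). \tag{B.2}
$$

Define

$$
\Omega'=\big\{n\in\Omega:\ |\hat z\cdot(n-w)|\le N^{1/4},\ \ |\gamma\cdot(n-w')|\le N^{3/4}\big\}.
$$

The $\xi_i$ are independent and symmetric. Averaging the product distribution $w'$ over $\gamma$ therefore returns exactly the distribution $w$. The first two conditions defining $\Omega'$ do not involve $\gamma$, and they hold under $w$ with probability tending to one, by assumption and by Chebyshev's inequality. The third holds under $w'$ with probability tending to one, again by Chebyshev's inequality. Hence $w'(\Omega')\to1$ in probability.

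Take $x=n-w+z$ with $n\in\Omega'$. The expression in brackets in (B.1) equals

$$
r|z|+\gamma\cdot z'+\gamma\cdot(n-w')+(r-\gamma\cdot\hat z)\,\hat z\cdot(n-w),
$$

which by (B.2) is $o(N)$ uniformly on $\Omega'$. For the other term,

$$
|G'Px|\le|G'(n-w'+z')|+N^{1/4}|G'\hat z|=|G'(n-w'+z')|+o(N).
$$

The matrix $G'$ is independent of $w',\Omega',z'$. Since $(P_{\theta/2})$ holds for all deterministic sequences, we may apply it conditionally on $\gamma$. This proves $(P_\theta)$. ∎
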